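# Consistent Portfolio Optimization with Exact Stochastic Dominance: A Characterization for Models with $L^p$ Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

This study determines when an estimated portfolio can, in large samples, both dominate a benchmark exactly by second-order Stochastic Dominance and attain the best goal score among dominating portfolios. Consider a model whose members have an $L^p$ density and a finite $p$-th moment for some $p>1$. Both aims are attainable if and only if the model is a countable union of closed sets on which nearby distributions share a nearly optimal dominating portfolio. They are then attainable almost surely, under any polynomial mixing rate. If the dominating sets have interior points and the optimal sets have dimension at most $k$, a consistent rule with limiting dominance probability above $k/(k+1)$ already implies the criterion, and this constant is sharp. With the same moment and mixing conditions, but no model or density, a three-stage procedure eventually dominates and secures any prescribed fraction below one of the optimal gain, provided that the dominating set has an interior point. These results correct and extend the main theorem of Post, Karabatı and Arvanitis (2017).

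**Key words:** Stochastic Dominance, Empirical Likelihood, Portfolio optimization, Consistency, Centerpoints. **JEL Classification:** C14, C44, C61, G11

## 1 Introduction

Second-order Stochastic Dominance (SSD) identifies the portfolios which every risk averter prefers to a benchmark. For a discrete return distribution, such portfolios can be found by Linear Programming (LP; Dentcheva and Ruszczyński (2003); Kuosmanen (2004)). In practice the distribution is estimated, so dominance in the sample need not carry over to the population.

Post, Karabatı and Arvanitis (2017; henceforth PKA) study this issue for their SD/EL method, which estimates the distribution by Empirical Likelihood (EL). Their main theorem has two parts. Proposition 3.3.1 asserts that the solution dominates the benchmark in the population with probability tending to one. Proposition 3.3.2 asserts that its goal score is asymptotically optimal. Both parts assume bounded returns and mixing coefficients of order $n^{-A}$, $A>1$. The second also assumes 'weak independence' between the optimal portfolios and the benchmark.

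These assumptions exclude normal and Student returns. They also exclude every positive density on a cube, because weak independence forces the optimal portfolio to have a strictly better worst case than the benchmark. Moreover, the first assertion is incorrect. Section 3.4 gives an example which meets all of the assumptions and has a limiting dominance probability of one half.

Related work does not settle when the two properties can be combined. Hu, Homem-de-Mello and Mehrotra (2012), Liu and Xu (2013) and Dentcheva and Römisch (2013) obtain convergence of sample values and solutions under Slater-type conditions, and Arvanitis and Post (2022) study set estimation. Convergence to a dominating portfolio, however, does not make the estimate dominating. Arvanitis (2025) studies bounds on the probability of false dominance for norm-constrained portfolios in independent samples.

For general expectation constraints, safety margins deliver exact feasibility with high probability (Rigollet and Tong (2011); Lam (2019); Xue, Sun and Yurochkin (2023)). No constant margin is available for SSD, since both sides of the constraint vanish in the left tail. The same obstacle led Davidson and Duclos (2013) to restrict the range of thresholds. Sun (2021) shows that feasibility and optimality can conflict when they are required uniformly over distributions. The requirements of PKA are pointwise.

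The present study replaces weak independence with a condition called piecewise stability. The condition is sufficient for both properties to hold almost surely, given a moment of order above one and any polynomial mixing rate. For models with $L^p$ densities, $p>1$, it is also necessary, for any procedure and even in independent samples (Theorem 3.3.2).

If, in addition, the dominating sets have interior points and the optimum is unique, the condition says that the optimal value is a piecewise continuous function of the distribution. For the expected-return goal, and given an interior point and a positive optimal gain, the condition holds for unbounded elliptical distributions and for finite normal mixtures. It fails for log-concave distributions.

A separate result needs no model. A three-stage variant of SD/EL eventually dominates and gives up only a prescribed fraction of the optimal gain, whenever the dominating set has an interior point. Under the assumptions of PKA, that fraction can be sent to zero, which repairs their theorem (Theorem 3.3.1).

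The closest methodological antecedent is Dembo and Peres (1994), who build on Cover (1973) to characterize when two hypotheses can be told apart with finitely many errors. The enumeration of closed sets and the use of $L^p$ densities are taken from them. Here the decision ranges over a continuum and need never settle at one point. The additional step uses the centerpoint theorem of Rado (1946) to turn a random portfolio which usually dominates into a fixed portfolio which dominates for all nearby distributions in a suitable closed set. The resulting probability thresholds resemble those of Pitt (1989) in inductive inference.

## 2 Methodology

This section presents the three-stage procedure. Its first two stages modify those of PKA.

### 2.1 Preliminaries

The returns $X\in\mathbb R^K$ of $K\ge2$ base assets have a distribution $F$ with finite mean. Portfolios belong to the unit simplex $\Lambda$, and $\tau\in\Lambda$ is the benchmark. Balls and interior points of sets of portfolios refer to the affine hull of $\Lambda$.

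The expected shortfall and the risk reduction at threshold $z$ are

$$L_F(\lambda,z):=\mathbb E_F\big[(z-\lambda^{\mathsf T}X)_+\big],\qquad D_F(\lambda,z):=L_F(\tau,z)-L_F(\lambda,z).$$

**Definition 2.1.1:** *The dominating set is $S_F:=\{\lambda\in\Lambda: D_F(\lambda,z)\ge0\text{ for all }z\in\mathbb R\}$.*

This set is compact and convex, and it contains $\tau$. The goal function is that of PKA, measured relative to the benchmark:

$$G_F(\lambda):=\mathbb E_F\big[(\lambda-\tau)^{\mathsf T}X\big]+\int D_F(\lambda,z)\,w(dz).$$

Here $w$ is a fixed finite non-negative measure, and $w=0$ gives the expected-return goal. Put $c_w:=1+w(\mathbb R)$. The optimal gain is $G_F^*:=\max_{S_F}G_F$, and $\Lambda_F^*$ is the set of maximizers.

The procedure uses observations $X_1,\dots,X_T$, a tolerance $\eta>0$ and a retreat weight $\gamma\in(0,1)$.

### 2.2 Stage One: Damped Probabilities

Let $p_1,\dots,p_T$ be the implied probabilities of any version of EL, with $p_t=1/T$ if there is no side information or no solution. Let $\kappa$ be the largest number in $[0,1]$ such that

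$$\kappa\sum_{t=1}^T|p_t-T^{-1}|\,\|X_t\|_\infty\le\eta/4. \tag{1}$$

The estimate $\hat F$ gives $X_t$ the probability $\kappa p_t+(1-\kappa)/T$. Owing to this damping, the results below hold for any block size, for moment inequalities, and for misspecified moment conditions.

### 2.3 Stage Two: Relaxed Optimization

Let $\hat\lambda$ maximize $G_{\hat F}$ over

$$\hat S:=\{\lambda\in\Lambda: D_{\hat F}(\lambda,z)\ge-\eta\text{ for all }z\}.$$

Such slack is customary in set estimation (Chernozhukov, Hong and Tamer (2007)).

The function $D_{\hat F}(\lambda,\cdot)$ is concave between consecutive benchmark observations, non-increasing below the smallest and non-decreasing above the largest. Only these $T$ thresholds need checking. The linearization used by PKA therefore describes $\hat S$ by finitely many linear constraints, and for $w=0$ this stage is an LP problem.

### 2.4 Stage Three: Retreat to the Interior

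Put $\lambda^{(0)}:=\tau$. For $i=1,\dots,K-1$, choose a unit vector $u_i$ orthogonal to $\mathbf 1_K$ and to all $\lambda^{(j)}-\tau$ with $j<i$. Let $\lambda^{(i)}$ maximize $|u_i^{\mathsf T}(\lambda-\tau)|$ over $\hat S$. This familiar construction of an inscribed simplex (compare Lenstra (1983)) takes $2(K-1)$ LP problems. The final portfolio is

$$\tilde\lambda:=(1-\gamma)\hat\lambda+\gamma\bar\lambda,\qquad \bar\lambda:=\frac1K\sum_{i=0}^{K-1}\lambda^{(i)}. \tag{2}$$

The safety margin is thus placed on the portfolio weights, where it also protects thresholds far below the observed returns.

## 3 Large-sample Properties

The number of assets is fixed and $T\to\infty$. Proofs are collected in the Appendix.

### 3.1 Additional notation and assumptions

**Assumption 3.1.1:** *The process $(X_t)$ is strictly stationary with marginal distribution $F$. Its strong mixing coefficients satisfy $\alpha_n=O(n^{-A})$ for some $A>0$, and $\mathbb E_F\|X\|^{1+\delta}<\infty$ for some $\delta>0$.*

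Neither $A$ nor $\delta$ needs to be known. Distributions are compared by the metric

$$d(F,F'):=2\sup_{\|u\|_1\le1,\ z\in\mathbb R}|L_F(u,z)-L_{F'}(u,z)|.$$

It is at most twice the first Wasserstein distance. Convergence in $d$ implies weak convergence, by differentiation of the convex functions $L_F(u,\cdot)$ and the Cramér–Wold theorem.

Let $a_\lambda$ be the essential infimum of $\lambda^{\mathsf T}X$. PKA leave the threshold range in their definition of weak independence implicit. It is taken here to be $[a_\lambda,b]$.

**Definition 3.1.2:** *A distribution $F$ on a cube $[a,b]^K$ is weakly independent if, for every $\lambda\in\Lambda_F^*$ and every $z\in[a_\lambda,b]$ with $D_F(\lambda,z)=0$, one has $D_F((1-t)\lambda+t\tau,z)>0$ for small $t>0$.*

The required inequality holds whenever $z$ lies strictly between $\lambda^{\mathsf T}X$ and $\tau^{\mathsf T}X$ with positive probability.

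A *model* $\mathcal P$ is any set of distributions, each with a finite moment of some order above one. Side information can be built into $\mathcal P$. The model *has $L^p$ densities* if each member has a Lebesgue density in $L^p$ for some $p>1$, which may depend on the member. Bounded densities qualify.

A *rule* is a sequence of measurable, possibly randomized maps $\lambda_T$ from samples to $\Lambda$. Let $\mathbb P_F$ refer to independent sampling from $F$. The two properties considered by PKA are

$$\mathbb P_F[\lambda_T\in S_F]\to1; \tag{3}$$

$$\mathbb P_F[G_F(\lambda_T)\ge G_F^*-\epsilon]\to1\quad\text{for every }\epsilon>0. \tag{4}$$

PKA write $\epsilon G_F^*$ in place of $\epsilon$, which is equivalent given (3). A rule is *consistent* at $F$ if (4) holds. A model is *solvable* if one rule satisfies (3) and (4) at all of its members.

**Definition 3.1.3:** *A set $\mathcal C$ of distributions is stable if, for every $F\in\mathcal C$ and $\epsilon>0$, there are $\lambda\in\Lambda$ and $r>0$ such that*

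$$G_F(\lambda)\ge G_F^*-\epsilon\quad\text{and}\quad\lambda\in S_{F'}\text{ for all }F'\in\mathcal C\text{ with }d(F,F')<r.$$

*A model is piecewise stable if it is a countable union of stable sets which are closed relative to the model.*

This condition concerns only the population optimization problems.

### 3.2 Convergence of the estimated distribution

Let $F_T$ be the empirical distribution.

**Lemma 3.2.1:** *Under Assumption 3.1.1, $d(F_T,F)=O(T^{-c})$ almost surely, for some $c>0$. If returns are bounded and $\alpha_n$ decays geometrically, then $d(F_T,F)=O(\sqrt{\log T/T})$ almost surely.*

Call a deterministic sequence $\eta_T\to0$ *admissible* if $d(F_T,F)=o(\eta_T)$ almost surely. The choice $\eta_T=1/\log T$ is admissible for every process satisfying Assumption 3.1.1.

Since $|(z-u^{\mathsf T}x)_+-z_+|\le\|x\|_\infty$ for $\|u\|_1\le1$, restriction (1) gives $d(\hat F,F_T)\le\eta_T/2$. For an admissible sequence, therefore, almost surely

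$$d(\hat F,F)<\eta_T\quad\text{for all large }T. \tag{5}$$

### 3.3 Decision errors

The first result concerns the three-stage portfolio (2).

**Theorem 3.3.1:** *Let Assumption 3.1.1 hold and let $\eta_T$ be admissible. Suppose that either*

*(a) $S_F$ has an interior point and $\gamma_T=\gamma\in(0,1)$ is fixed; or*

*(b) $F$ is weakly independent, $\gamma_T\to0$ and $\gamma_T/\eta_T\to\infty$.*

*Then, almost surely, for all large $T$,*

$$\tilde\lambda_T\in S_F\qquad\text{and}\qquad G_F^*-G_F(\tilde\lambda_T)\le\gamma_TG_F^*+2c_w\eta_T.$$

Part (a) allows unbounded returns and constraints which bind arbitrarily far in the tail. Its interior condition is implied by weak independence.

Part (b), with $\eta_T=1/\log T$ and $\gamma_T=\sqrt{\eta_T}$, gives almost sure versions of both assertions of PKA under their joint assumptions. With geometric mixing, the choices $\eta_T=(\log T)^{2/3}/\sqrt T$ and $\gamma_T=\log T/\sqrt T$ give an opportunity loss of order $\log T/\sqrt T$.

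The main result identifies the models for which the loss can be made to vanish.

**Theorem 3.3.2:** *For a model $\mathcal P$, consider the following statements.*

*(a) $\mathcal P$ is piecewise stable.*

*(b) There is a rule such that, for every process satisfying Assumption 3.1.1 with $F\in\mathcal P$, almost surely $\lambda_T\in S_F$ for all large $T$ and $G_F(\lambda_T)\to G_F^*$.*

*(c) $\mathcal P$ is solvable.*

*(d) There is a rule which, at every $F\in\mathcal P$, is consistent and satisfies $\liminf_T\mathbb P_F[\lambda_T\in S_F]>1-1/K$.*

*Then (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d). If $\mathcal P$ has $L^p$ densities, all four statements are equivalent.*

The rule in (b) selects the first stable piece which comes within $\eta_T$ of $\hat F$. It then imposes dominance under every member of that piece within this distance. This is a robust dominance constraint in the sense of Dentcheva and Ruszczyński (2010).

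When the dominating sets have interior points, the critical probability in (d) is governed by the dimension of the optimal set.

**Theorem 3.3.3:** *(a) Let $\mathcal P$ have $L^p$ densities. Suppose that, for every $F\in\mathcal P$, $S_F$ has an interior point and $\dim\Lambda_F^*\le k$. If some rule is consistent and satisfies*

$$\liminf_T\mathbb P_F[\lambda_T\in S_F]>\frac{k}{k+1} \tag{6}$$

*at every $F\in\mathcal P$, then $\mathcal P$ is piecewise stable.*

*(b) For each $k\ge1$ there is an unsolvable model of this kind, with $K=k+2$ and $w=0$, on which a consistent rule satisfies (6) with $\ge$ in place of $>$.*

For a unique optimum, the result is a dichotomy with a simpler criterion.

**Corollary 3.3.4:** *Let $\mathcal P$ have $L^p$ densities. Suppose that every $S_F$ has an interior point and every $\Lambda_F^*$ is a singleton. Then $\mathcal P$ is solvable if and only if it is covered by countably many relatively closed sets on each of which $F\mapsto G_F^*$ is continuous. If there is no such cover, every rule which is consistent on $\mathcal P$ has $\liminf_T\mathbb P_F[\lambda_T\in S_F]=0$ at some $F\in\mathcal P$.*

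### 3.4 Illustration

The following example shows why the original SD/EL method has to be modified. Let $K=2$ and $w=0$, with the first asset as the benchmark. Returns are drawn independently from $(0,1)$, $(2,6)$ and $(3,0)$, with probabilities $(q_1,q_2,q_3)=(\frac14,\frac12,\frac14)$.

A weight $t$ on the second asset gives

$$D(t,0)=0,\qquad D(t,2)=q_1t-q_3(3t-1)_+,\qquad D(t,3)=(q_1-3q_3)t+q_2\min(1,4t).$$

The gain is $(q_1+4q_2-3q_3)t$. For probabilities near the true ones, the optimum is therefore $t=q_3/(3q_3-q_1)$.

The true dominating set is $[0,\frac12]$. At the optimum, the only zero of $D$ in $[\frac12,6]$ is $z=2$. In the third state the portfolio returns $\frac32$ and the benchmark returns $3$, so weak independence holds.

Apply SD/EL with unit blocks and the correct moment condition $q_2=\frac12$. The implied ratio $q_1/q_3$ equals the ratio $n_1/n_3$ of the state counts. With probability tending to one, the solution thus dominates exactly when $n_1\le n_3$. By symmetry, its dominance probability tends to $\frac12$.

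The proof of PKA's Proposition 3.3.1 uses uniform convergence to exclude all non-dominating portfolios at once. That step fails because their violations are not bounded away from zero.

### 3.5 Solvable and unsolvable models

The criterion can be verified for models which lie entirely outside the assumptions of PKA.

**Proposition 3.5.1:** *Let $w=0$. Each of the following families, restricted to members for which $S_F$ has an interior point and $G_F^*>0$, is piecewise stable:*

*(a) strictly positive Hölder continuous densities on $[a,b]^K$, with arbitrary exponent, if all benchmark weights are positive;*

*(b) elliptical distributions with unbounded support, non-singular scatter matrix and a moment of order above one, with arbitrary generator;*

*(c) finite mixtures of non-singular normal distributions, with an arbitrary number of components.*

Part (c) covers stationary, aperiodic and irreducible Markov switching between an unknown number of normal regimes. By contrast, log-concavity and bounded support are not enough.

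**Proposition 3.5.2:** *Let $w=0$ and let the first asset be the benchmark.*

*(a) Let $K=2$. If a rule is consistent at every weakly independent log-concave distribution on $[-3,7]^2$, then $\liminf_T\mathbb P_F[\lambda_T\in S_F]=0$ for some log-concave $F$ on that square for which $S_F$ has an interior point.*

*(b) Let $K=3$. For every rule there is a finitely supported $F$ with $G_F^*>0$ such that $\mathbb P_F[\lambda_T\in S_F\setminus\{\tau\}]=0$ for all $T$.*

By (a), no rule satisfies both propositions of PKA in their stated generality, since their first proposition does not assume weak independence. Nor can any rule achieve a vanishing loss under the conditions of Theorem 3.3.1(a). By (b), the interior condition in that theorem cannot be deleted.

Every single distribution forms a solvable model. Hence there is no largest solvable model, and a necessary and sufficient condition has to concern the model as a whole.

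### 3.6 Further research

The necessity results require $L^p$ densities, and no characterization is offered for models with atoms. The rule in Theorem 3.3.2 depends on the model and is not claimed to be computationally efficient. The analysis also leaves aside the conjecture of PKA on asymptotic normality and efficiency of the portfolio weights.

## 4 Concluding Remarks

Exact dominance depends on outcomes which are too rare to have been observed. If the dominating set has an interior point, a small fixed retreat into that set eventually protects against all of them. Whether the cost of protection can vanish depends on the model. For models with $L^p$ densities, it can vanish precisely when the model is piecewise stable.

## Appendix

Three elementary facts are used throughout.

**(F1)** The functions $D_F(\cdot,z)$ and $G_F$ are concave and continuous, and $D_F(\lambda,z)\to\mathbb E_F[(\lambda-\tau)^{\mathsf T}X]$ as $z\to\infty$. Hence $D_F(\lambda,\cdot)\ge-\eta$ implies $G_F(\lambda)\ge-c_w\eta$. Also, $|D_F-D_{F'}|\le d(F,F')$ and $|G_F-G_{F'}|\le c_w\,d(F,F')$.

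**(F2)** If $F_j\to F$, $\lambda_j\in S_{F_j}$ and $\lambda_j\to\lambda$, then $\lambda\in S_F$, by (F1). By compactness, $S_{F_j}$ eventually lies in any given neighborhood of $S_F$, and $\limsup_jG_{F_j}^*\le G_F^*$. For each ball $B$, the set $\{F:B\subset S_F\}$ is closed.

**(F3)** Let a closed convex set $S$ contain the closed ball with center $\beta$ and radius $\rho$. If $0<\epsilon<1$ and $\operatorname{dist}(\lambda,S)\le\epsilon\rho$, then $(1-\epsilon)\lambda+\epsilon\beta\in S$. Indeed, with $\lambda'$ the point of $S$ nearest to $\lambda$, this mixture equals $(1-\epsilon)\lambda'+\epsilon[\beta+(1-\epsilon)(\lambda-\lambda')/\epsilon]$.

Fix a countable family $\mathcal B$ of closed balls such that every subset of $\Lambda$ with an interior point contains one of them.

**Proof for Lemma 3.2.1:** One may assume $A<1$. Put $T_j:=\lceil j^{4/A}\rceil$ and $M:=T_j^{A/(4K+12)}$, and let $T_j\le T<T_{j+1}$.

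Clip all coordinates to $[-M,M]$. This moves $F$ by $O(M^{-\delta})$ in the metric $d$. By the ergodic theorem for $\|X_t\|^{1+\delta}$, it moves $F_T$ by $O(M^{-\delta})$ almost surely.

For clipped data only thresholds $|z|\le M$ matter. The functions $(z-u^{\mathsf T}x)_+$ are then bounded by $2M$, and $O(M^{2K+2})$ of them approximate all others uniformly within $1/M$. The covariance inequality for bounded mixing variables gives each average at time $T_j$ a variance of $O(M^2T_j^{-A})$.

By Chebyshev's inequality, the probability that one of these averages is more than $1/M$ from its mean is $O(M^{2K+6}T_j^{-A})=O(j^{-2})$. Passing from $T_j$ to $T$ changes the averages by $O(M/j)=O(MT^{-A/4})$. The Borel–Cantelli lemma gives the first claim.

For sums $\Sigma_T$ of bounded, centered, geometrically mixing variables, Theorem 1 of Merlevède, Peligrad and Rio (2009) gives

$$\mathbb P[|\Sigma_T|\ge x]\le\exp\{-Cx^2/(T+x\log T\log\log T)\},\qquad T\ge4,$$

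where $C>0$ depends only on the bound and the mixing rate. Apply this to a $T^{-1}$-net of polynomial size, with $x$ a large multiple of $\sqrt{T\log T}$. The Borel–Cantelli lemma gives the second claim. ■

**Proof for Theorem 3.3.1:** Work on the event (5). By (F1),

$$S_F\subset\hat S\subset\{\lambda\in\Lambda:D_F(\lambda,\cdot)\ge-2\eta_T\}. \tag{7}$$

It follows that $G_F(\hat\lambda)\ge G_F^*-2c_w\eta_T$ and $G_F(\bar\lambda)\ge-2c_w\eta_T$. Concavity gives the bound on the loss.

Suppose that $S_F$ contains a ball of radius $\rho$. Then $|u_i^{\mathsf T}(\lambda^{(i)}-\tau)|\ge\rho$ for each $i\ge1$, so the simplex of Stage Three has volume at least $\rho^{K-1}/(K-1)!$. By compactness, every such simplex in $\Lambda$ contains a closed ball around its barycenter with a radius $\rho'>0$ depending only on $\rho$ and $K$. Hence $\hat S$ contains the closed ball of radius $\gamma_T\rho'$ around $\tilde\lambda_T$.

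If $\tilde\lambda_T\notin S_F$, move it by $\gamma_T\rho'$ directly away from its projection on $S_F$. This gives a point $x_T$ with

$$x_T\in\hat S,\qquad\|x_T-\tilde\lambda_T\|=\gamma_T\rho',\qquad\operatorname{dist}(x_T,S_F)>\gamma_T\rho'. \tag{8}$$

*Case (a).* By (7) and compactness, $\max_{x\in\hat S}\operatorname{dist}(x,S_F)\to0$. Thus (8) is impossible for large $T$.

*Case (b).* Let $\lambda^*\in\Lambda_F^*$. Dominance gives $a_{\lambda^*}\ge a_\tau$. Equality would violate weak independence at $z=a_\tau$, where all mixtures would have zero shortfall. Hence $a_{\lambda^*}>a_\tau$.

The midpoint $\lambda^\circ:=(\lambda^*+\tau)/2$ therefore has $a_{\lambda^\circ}>a_\tau$. It also has $D_F(\lambda^\circ,z)>0$ for every $z\in(a_\tau,b]$. This follows from concavity where $D_F(\lambda^*,z)>0$, which includes $(a_\tau,a_{\lambda^*}]$. At the remaining thresholds it follows from weak independence and concavity.

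The map $\lambda\mapsto a_\lambda$ is continuous and $\Lambda_F^*$ is compact. There are thus $z_0>a_\tau$ and a neighborhood $N$ of $\Lambda_F^*\cup\{\lambda^\circ\}$ on which $a_\lambda>z_0$. Since $D_F$ is constant in $z$ beyond $b$,

$$\rho_0:=\min_{z\ge z_0}D_F(\lambda^\circ,z)>0.$$

All portfolios near $\lambda^\circ$ therefore dominate, so $S_F$ contains a ball.

Every limit point of $\hat\lambda$ is optimal and $\gamma_T\to0$. A point $x_T$ as in (8) thus lies in $N$ for large $T$. Mix it with $\lambda^\circ$, giving the latter the weight $2\eta_T/\rho_0$. By (7), the mixture satisfies the constraints for $z\ge z_0$. It has zero shortfall for $z\le z_0$. Hence $\operatorname{dist}(x_T,S_F)=O(\eta_T)=o(\gamma_T)$, which contradicts (8). ■

The necessity proofs use the theorem of Rado (1946). It states that every Borel probability measure on an $m$-dimensional affine space has a *centerpoint*, that is, a point such that every closed half-space containing it has mass at least $1/(m+1)$.

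**Lemma A.1:** *Let $\lambda$ be a centerpoint of $\mu$ in dimension $m$, and let probability measures $\mu_j$ converge to $\mu$ on every Borel set. If closed convex sets $E_j$ satisfy $\liminf_j\mu_j(E_j)>m/(m+1)$, then $\lambda\in E_j$ for all large $j$.*

**Proof for Lemma A.1:** The case $m=0$ is immediate. For $m\ge1$, suppose that the conclusion fails. Along a subsequence, separation gives half-spaces $H_j=\{x:u_j^{\mathsf T}(x-\lambda)\ge0\}$ disjoint from $E_j$, with $\mu_j(H_j)\le\theta$ for some $\theta<1/(m+1)$.

Along a further subsequence, the indicators of $H_j$ converge pointwise. To see this, let the normalized $u_j$ converge to $u$. This gives convergence outside the hyperplane $u^{\mathsf T}(x-\lambda)=0$. On that hyperplane, each $H_j$ restricts to the whole hyperplane or to a half-space with $\lambda$ on its boundary, so induction on the dimension applies.

Let $H$ be the limit set. Dominated convergence gives $\mu(H)\ge1/(m+1)$. However, $H$ is the increasing union of the sets $I_n:=\bigcap_{j\ge n}H_j$, and $\mu(I_n)=\lim_j\mu_j(I_n)\le\theta$. This is a contradiction. ■

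**Proof for Theorem 3.3.2:** *(a)$\Rightarrow$(b).* Let $\mathcal C_1,\mathcal C_2,\dots$ be the stable pieces, and take $\eta_T=1/\log T$. Find the first $n$ for which

$$\mathcal A_T:=\{F'\in\mathcal C_n:d(F',\hat F)<\eta_T\}$$

is non-empty. Let $\lambda_T$ be the minimum-norm maximizer of $G_{\hat F}$ on $\bigcap_{F'\in\mathcal A_T}S_{F'}$, a compact convex set containing $\tau$. If there is no such $n$, put $\lambda_T=\tau$. The metric $d$ is separable, and by (F2) the construction is unchanged if each piece is replaced by a countable dense subset. The rule is therefore measurable.

Let $\mathcal C_n$ be the first piece containing $F$. The earlier pieces are relatively closed, so they are at positive distance from $F$. On the event (5), the rule eventually selects $\mathcal C_n$, and $F\in\mathcal A_T$. Hence $\lambda_T\in S_F$.

Given $\epsilon>0$, take $\lambda$ and $r$ from Definition 3.1.3. Once $2\eta_T<r$, this $\lambda$ belongs to the intersection. Then $G_F(\lambda_T)\ge G_F^*-\epsilon-2c_w\eta_T$, which proves (b).

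The implications (b)$\Rightarrow$(c)$\Rightarrow$(d) are immediate.

*(d)$\Rightarrow$(a).* Let $\mu_{T,F}$ be the distribution of $\lambda_T$ under $\mathbb P_F$, let $f$ be the density of $F$, and put $\theta:=1-1/K$. Define

$$\mathcal C_n:=\big\{F\in\mathcal P:\ \|f\|_{1+1/n}\le n,\ \ \mu_{T,F}(S_F)\ge\theta+1/n\text{ for all }T\ge n\big\}. \tag{9}$$

These sets cover $\mathcal P$, by (d) and interpolation between $L^1$ and $L^p$.

*Step 1: convergence on Borel sets.* Let $F_j\in\mathcal C_n$ converge to $F\in\mathcal P$. Testing against continuous functions with compact support shows that $\|f\|_{1+1/n}\le n$. For fixed $T$, the $T$-fold product measures converge weakly, and their densities have $L^{1+1/n}$ norms at most $n^T$.

By Lusin's theorem, a Borel function from $\mathbb R^{KT}$ to $[0,1]$ agrees with a continuous $[0,1]$-valued function outside a set of arbitrarily small Lebesgue measure. By Hölder's inequality, that set has uniformly small probability under all the product measures. Expectations of such Borel functions therefore converge. In particular,

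$$\mu_{T,F_j}(E)\to\mu_{T,F}(E)\quad\text{for every Borel set }E\subset\Lambda. \tag{10}$$

*Step 2: closedness.* Fix $T\ge n$. By (F2) and (10), every closed neighborhood of $S_F$ has $\mu_{T,F}$-mass at least $\theta+1/n$. Shrinking the neighborhood shows that $F\in\mathcal C_n$.

*Step 3: stability.* Fix $F\in\mathcal C_n$ and $\epsilon>0$. By consistency, there is $T\ge n$ for which $\mu_{T,F}$ gives mass above $\theta$ to the closed convex set $\{\lambda\in\Lambda:G_F(\lambda)\ge G_F^*-\epsilon\}$. Let $\lambda$ be a centerpoint of $\mu_{T,F}$ in the $(K-1)$-dimensional affine hull of $\Lambda$. Lemma A.1, applied to constant sequences, places $\lambda$ in that set.

Now let $F_j\to F$ in $\mathcal C_n$. By (9), (10) and Lemma A.1, $\lambda\in S_{F_j}$ for all large $j$. As $\lambda$ does not depend on the sequence, it dominates throughout a neighborhood of $F$ in $\mathcal C_n$. ■

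**Proof for Theorem 3.3.3:** *Part (a).* Define $\mathcal C_n$ by (9), now with $\theta:=k/(k+1)$. Steps 1 and 2 above are unchanged. The sets $\mathcal C:=\{F\in\mathcal C_n:B\subset S_F\}$, for $n\ge1$ and $B\in\mathcal B$, thus form a countable relatively closed cover. It remains to show that each is stable.

Let $B$ have center $\beta$ and radius $\rho$. Fix $F\in\mathcal C$ and $\epsilon\in(0,1)$, and let $N$ be the open $\epsilon\rho$-neighborhood of $\Lambda_F^*$. On the compact set $S_F\setminus N$, the goal is bounded away from $G_F^*$. By consistency, there is $T\ge n$ with

$$\mu_{T,F}(S_F\setminus N)<1/(2n).$$

The same inequality holds with $S_F$ replaced by a sufficiently small closed neighborhood of it.

Let $\Pi$ be the projection on $\Lambda_F^*$. Let $\lambda$ be a centerpoint of the image of $\mu_{T,F}$ under $\Pi$, taken in the affine hull of $\Lambda_F^*$. By Lemma A.1, $\lambda\in\Lambda_F^*$.

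If $F_j\to F$ in $\mathcal C$, then (F2), (9) and (10) give $\mu_{T,F_j}(S_{F_j}\cap N)\ge\theta+1/(2n)$ for large $j$. The projection maps $S_{F_j}\cap N$ into the closed convex set

$$E_j:=\{x\in\Lambda_F^*:\operatorname{dist}(x,S_{F_j})\le\epsilon\rho\}.$$

Lemma A.1, applied to the image measures in dimension at most $k$, gives $\lambda\in E_j$ for large $j$. By (F3), the fixed portfolio $(1-\epsilon)\lambda+\epsilon\beta$ then belongs to $S_{F_j}$. Its gain under $F$ is at least $(1-\epsilon)G_F^*$. Hence $\mathcal C$ is stable.

*Part (b), construction of the model.* Let $K=k+2$, $w=0$ and $\tau=e_1$, the first unit vector. Attach a $k$-simplex $\Delta_v$ to each finite word $v$ over $\{0,\dots,k\}$. The empty word receives the face $\{\lambda\in\Lambda:\lambda_1=0\}$. The child $\Delta_{vi}$ arises from $\Delta_v$ by moving vertex $i$ to a point of $\Delta_v$ whose $i$-th barycentric coordinate is $1/(k+2)$.

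Each child retains $k$ of the $k+1$ vertices of $\Delta_v$. The $k+1$ children have no common point, because barycentric coordinates sum to one.

Write $\Delta_v=\{\lambda\in\Lambda:\lambda_1=0,\ h_{v,j}^{\mathsf T}\lambda\ge0,\ j=0,\dots,k\}$, where $h_{v,j}\in[-1,1]^K$ has first coordinate zero. Give the words distinct labels $M_v\in\{10,20,\dots\}$.

Let $U$ be uniform on $[0,1]^K$, and let $Q_0$ be the distribution of $(0,2,\dots,2)^{\mathsf T}+U$. For $0<s\le\frac12$, let $Q_{v,s}$ be the equal mixture of the distributions of

$$e_1+sh_{v,j}+U\qquad\text{and}\qquad M_v\mathbf 1_K-e_1-sh_{v,j}+U,\qquad j=0,\dots,k.$$

All assets have the same mean under $Q_{v,s}$. An observation of the second type reveals $v$.

The model consists of the distributions

$$F=(1-q)Q_0+\sum_{n\ge1}\pi_nQ_{v_n,\pi_{n-1}},\qquad q:=\sum_{n\ge1}\pi_n.$$

Here $v_n$ is the length-$n$ prefix of an empty, finite or infinite word, $\pi_0=\frac12$, and $0<\pi_n\le\pi_{n-1}/(KM_{v_n}^2)$. These distributions have bounded densities and finite variances. They satisfy $q\le1/(100K)$ and $G_F(\lambda)=2(1-q)(1-\lambda_1)$. Moreover,

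$$S_F=\{\lambda\in\Lambda:\lambda_1+\pi_{n-1}h_{v_n,j}^{\mathsf T}\lambda\ge0\text{ for all }n,j\}. \tag{11}$$

The inequalities in (11) are necessary because the benchmark return is never negative.

For sufficiency, suppose that they hold and that $\lambda_1\le\frac12$. The portfolio returns at least one under $Q_0$ and at least $\lambda^{\mathsf T}U$ otherwise. For $0\le z\le1$, therefore,

$$\mathbb P[\lambda^{\mathsf T}X\le z]\le qKz\le(1-q)z\le\mathbb P[\tau^{\mathsf T}X\le z],$$

so $D_F(\lambda,z)\ge0$ for $z\le1$. For $z\ge1$, the risk reduction is at least $\frac12$ under $Q_0$ and at least $-2$ under the other components, so its mixture is non-negative. Every portfolio with $\lambda_1=\frac12$ satisfies the inequalities, and convexity then covers $\lambda_1\ge\frac12$.

This proves (11). In particular, $S_F$ has an interior point, and $\Lambda_F^*$ is the non-empty intersection of the simplices along the word, which has dimension at most $k$.

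*A rule attaining $k/(k+1)$.* Let $v_n$ be the longest word revealed by the sample, or the empty word if there is none. Draw a vertex $u$ of $\Delta_{v_n}$ uniformly, and hold $T^{-1/2}e_1+(1-T^{-1/2})u$. This rule is consistent.

With probability at least $1-\sqrt T e^{-\sqrt T/2}$, every $v_m$ with $\pi_m>T^{-1/2}$ is revealed. On that event, $\pi_{n+1}\le T^{-1/2}$ if the word continues. The constraints in (11) with index at least $n+2$ then hold because $\lambda_1=T^{-1/2}$. Those with index at most $n$ hold because the simplices are nested. Those with index $n+1$ hold with conditional probability at least $k/(k+1)$.

*Unsolvability.* Let $\mathcal C$ be relatively closed and stable, and let $F$ have a finite word $v$. Let $F_{i,\pi}$ extend it by the letter $i$ with mass $\pi$. Then $F_{i,\pi}\to F$ as $\pi\to0$, and by (11) the dominating set $S_i$ of $F_{i,\pi}$ does not depend on $\pi$.

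The compact set $\bigcap_iS_i$ misses the face $\lambda_1=0$, so $G_F$ is bounded away from $G_F^*$ on it. If $\mathcal C$ contained all $F_{i,\pi}$ with small $\pi$, it would contain $F$, and stability at $F$ would fail. Hence extensions outside $\mathcal C$ exist with arbitrarily small $\pi$.

Given relatively closed stable sets $\mathcal C_1,\mathcal C_2,\dots$, choose the $n$-th extension outside $\mathcal C_n$. For $n\ge2$, take $\pi_n$ so small that all further extensions stay outside $\mathcal C_{n-1}$. This is possible because they lie within $O(\sum_{m\ge n}\pi_mM_{v_m})$ of the preceding distribution, and this bound vanishes with $\pi_n$. The resulting infinite word gives a member of the model outside every $\mathcal C_n$. The model is thus not piecewise stable, and by Theorem 3.3.2 it is unsolvable. ■

**Proof for Corollary 3.3.4:** On a stable set, $G_F^*$ is lower semicontinuous by (F1), and hence continuous by (F2). With Theorem 3.3.2, this proves necessity.

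Conversely, intersect the given closed sets with $\{F:B\subset S_F\}$, $B\in\mathcal B$. Let $F_j\to F$ in one such intersection, with optimal portfolios $\lambda_j^*$ and $\lambda^*$. By (F2) and continuity of the value, every limit point of $\lambda_j^*$ is optimal under $F$. Thus $\lambda_j^*\to\lambda^*$. By (F3), $(1-\epsilon)\lambda^*+\epsilon\beta\in S_{F_j}$ for large $j$, where $\beta$ is the center of $B$. The intersection is therefore stable.

The last claim follows from Theorem 3.3.3(a) with $k=0$. ■

**Proof for Proposition 3.5.1:** Interior points are dense in $S_F$. In (a) and (b), it thus suffices to show that each interior point dominates under all nearby members of the same piece.

*(a)* Let the $n$-th piece consist of the densities $f\ge1/n$ whose Hölder norm with exponent $1/n$ is at most $n$. By the Arzelà–Ascoli theorem, it is relatively closed, and convergence in $d$ within it implies uniform convergence of densities.

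For $\lambda$ with positive weights, as $z\downarrow a$,

$$L_F(\lambda,z)\sim\frac{f(a\mathbf 1_K)\,(z-a)^{K+1}}{(K+1)!\,\prod_i\lambda_i}.$$

The ratio $\phi(\lambda,z):=L_F(\lambda,z)/L_F(\tau,z)$ therefore extends continuously to $[a,b]$, with $\phi(\lambda,a)=\prod_i(\tau_i/\lambda_i)$.

The function $\phi(\cdot,a)$ is strictly convex. So is $\phi(\cdot,z)$ for $a<z<b$, because two distinct portfolios have returns on opposite sides of $z$ on an open set near $z\mathbf 1_K$. The function $\phi(\cdot,b)$ is affine, and it is non-constant because $G_F^*>0$.

Each $\phi(\cdot,z)$ is at most one on the interior of $S_F$, and hence strictly below one there. An interior point thus has $\max_{z\in[a,b]}\phi(\lambda,z)<1$. This inequality survives uniformly small relative changes of the density, and it implies dominance.

*(b)* Here $\lambda^{\mathsf T}X$ is distributed as $m_\lambda+s_\lambda\xi$, where $m_\lambda$ is the mean, $s_\lambda=2L_F(\lambda,m_\lambda)$ is the mean absolute deviation, and $\xi$ is a symmetric unbounded variable whose distribution does not depend on $\lambda$.

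SSD is equivalent to ordering the averages of the lowest fraction $t$ of outcomes, for all $t\in(0,1]$. These averages equal $m_\lambda-s_\lambda c(t)$, with $c\ge0$, $c(1)=0$ and $c(0+)=\infty$. Hence $S_F=\{\lambda:m_\lambda\ge m_\tau,\ s_\lambda\le s_\tau\}$.

On $\Lambda$, the mean is affine and non-constant. The deviation $s_\lambda$ is the square root of a positive definite quadratic form, and so is strictly convex on $\Lambda$. Both inequalities are therefore strict at interior points of $S_F$. Since $m_\lambda$ and $s_\lambda$ are continuous in $F$, the entire model is stable.

*(c)* Fix the number of components. A normal return with mean $m$ and standard deviation $\sigma$ has shortfall $\sigma\psi((z-m)/\sigma)$, where $\psi(x)=x\Phi(x)+\Phi'(x)$ and $\Phi$ is the standard normal distribution function. The minimum-norm optimal portfolio is therefore definable, as a function of the parameters, in the real field expanded by $\exp$ and $\Phi$.

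These two functions are Pfaffian, so the structure is o-minimal (Wilkie (1999)). By cell decomposition (Van den Dries (1998, Chapter 3)), the parameter space is a finite union of locally closed sets on each of which that portfolio is continuous. Each such set is a countable union of compact sets.

The map from parameters to distributions is continuous, so the images of these compact sets are compact. On each image the portfolio is a continuous function of $F$, because it depends on the parameters only through $F$. Intersect the images with the model and with $\{F:B\subset S_F\}$, $B\in\mathcal B$. Stability follows from (F3), as in the preceding proof. Finally, take the union over the number of components. ■

**Proof for Proposition 3.5.2:** *(a)* Let $X=(Y,2R-Y)$ with $Y$ and $R$ independent. Index portfolios by $s\in[-1,1]$, with weight $(1+s)/2$ on the second asset and return $R+s(R-Y)$. The benchmark is $s=-1$.

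Let $\mathcal A$ be the class of such distributions with the following properties:

- $Y$ and $R$ have positive, non-decreasing, log-concave densities with finitely many log-linear pieces, on $[y,1]$ and $[r,3]$ respectively;
- $-1<y\le0$ and $y<r$;
- $\sup_{y<z\le1}\mathbb P[R\le z]/\mathbb P[Y\le z]<1$.

The class contains the pair of uniform distributions on $[0,1]$ and $[2,3]$. For any member, uniform continuity shows that $R-\sigma$ dominates $Y$ at first order for some $\sigma>0$. Since $R-Y\ge-2$, all small $s\ge0$ dominate. The gain is strictly increasing in $s$, so the optimum $s^*$ is unique and positive.

Take a member of $\mathcal A$ and $0<\delta<\min\{\frac14,\,r-y,\,(y+1)/4\}$. Modify it in two steps, renormalizing after each.

First, extend the density of $R$ continuously down to $r':=y+\delta$ by a steep exponential piece. The portfolio $s=2\delta$ now has worst return $r'-2\delta(1-r')<y$, so it does not dominate.

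Second, extend the density of $Y$ in the same way down to $y':=y-4\delta$. By (F2), $s=2\delta$ still fails to dominate if this piece is steep enough.

The added masses vanish as the slopes increase. The first step raises the supremum in the definition of $\mathcal A$ by an arbitrarily small amount, and the second does not raise it. The new distribution can thus be taken in $\mathcal A$ and arbitrarily close to the old one in total variation, with $0<s^*<2\delta$.

The new distribution is weakly independent. The worst return of its optimal portfolio exceeds $r'-4\delta>y'$. For any $z$ between this worst return and $1$, the event $\{Y<z,\ R>1\}$ has positive probability and places $z$ strictly between the two returns. For $z>1$, the risk reduction exceeds its value at $1$, so it is positive.

Iterate this modification with $\delta_n\to0$ to obtain $F_1,F_2,\dots$. After constructing $F_n$, use consistency to choose $T_n>T_{n-1}$ such that the rule selects $s>0$ at time $T_n$ with $\mathbb P_{F_n}$-probability at least $1-1/n$. Make all later modifications so small that the sequence has a total variation limit $F$ within $1/(nT_n)$ of $F_n$, under which $s=2\delta_n$ still fails to dominate.

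The limit is log-concave and supported in $[-3,7]^2$. By (F2) and convexity, its dominating set is $[-1,0]$. Consequently $\mathbb P_F[\lambda_{T_n}\in S_F]\le2/n$.

*(b)* Let the benchmark return $10j$ in five equally likely states $j=1,\dots,5$. Let $\xi\in\{1,2\}$ be independent of the state, with mean $\theta\in(1,2)$. In the five states, let the other two assets exceed the benchmark by

$$(\xi,0),\quad(0,-1),\quad(0,2),\quad(-2\xi,0),\quad(1,0).$$

For weights $(t_1,t_2)$ on these assets, the values of $5D_F$ at $z=5,15,\dots,55$ are

$$0,\quad\theta t_1,\quad\theta t_1-t_2,\quad\theta t_1+t_2,\quad t_2-\theta t_1,\quad t_2-\theta t_1+t_1.$$

Within each state, the excess return has a constant sign and absolute value at most four. Thus $D_F$ is monotone between consecutive listed thresholds and constant outside their range. The dominating set is $S_\theta=\{t_2=\theta t_1\}$, on which the gain is $t_1/5$.

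The sets $S_\theta\setminus\{\tau\}$ are pairwise disjoint. For each $T$, the distribution of $\lambda_T$ under $\theta=\frac32$ gives positive mass to at most countably many of them. Choose $\theta$ outside the union of these countable sets. For each $T$, the sample distributions under $\theta$ and $\frac32$ are mutually absolutely continuous, and the claim follows. ■
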